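# A Short Convergence Proof for Randomized Bregman Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Gao, Lu, Liu and Chu on *randomized Bregman (block) coordinate descent* (RBCD). For a convex composite problem with $n$ blocks and a relatively smooth differentiable part, the theorem gives the rate $n/(n+k)$, and a linear rate under relative strong convexity. Our proof applies one first-order optimality condition twice, at the block update and at the minimizer, and keeps all constants. It needs neither the auxiliary full-dimensional update nor the expectation identities of the earlier proofs. We also correct a sign and a stepsize in the original statement. The same argument handles the nonconvex case and the accelerated method.

## I. Introduction

The subject of this paper is the block-structured problem

$$\operatorname*{minimize}_{x}\; F(x)\equiv f(x)+r(x),\qquad r(x)=\sum_{i=1}^n r_i(x_i),\tag{1}$$

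in which $f$ is differentiable and each $r_i$ is a convex, possibly nonsmooth, function of one block $x_i\in\mathbf R^{N_i}$.

Randomized *coordinate descent* (CD) updates one random block at a time. For Lipschitz partial gradients, its rates were obtained by Nesterov [2] and sharpened for composite problems by Lu and Xiao [3]. *Relative smoothness* [4]–[6] replaces the Lipschitz condition by a comparison with a Bregman distance. In this setting, Hanzely and Richtárik [7] treated smooth objectives with separable constraints, and Gao, Lu, Liu and Chu [1, Theorem 1] treated Problem (1). Other analyses for smooth objectives appear in [8] (Euclidean) and [9] (Bregman).

The proofs in [1], [3] and [7] follow one plan, summarized in Table I. They introduce the point obtained by updating all blocks at once. They express both the expected upper model and the expected distance to a minimizer through this point, and then cancel it. The linear rate comes from splitting the resulting decrease with a specially chosen weight.

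| Paper | Geometry | Term $r$ | Full update | Expectation identities | Linear rate by |
|---|---|---|---|---|---|
| [3, Thm. 1] | Euclidean | General | Needed | Model and distance | Weighted splitting |
| [7, Thm. 3.5] | Bregman | Constraints | Needed | Model and distance | Weighted splitting |
| [1, Thm. 1] | Bregman | General | Needed | Model and distance | Weighted splitting |
| **This paper** | Bregman | General | Not needed | Neither | One substitution |

*Table I: Ingredients of the proofs.*

We avoid this detour by comparing the potential before and after a single block step. The bound on the difference does not contain the new iterate, so averaging it only reassembles the gradient from its blocks. Our contributions are the following.

1. We prove both rates of [1, Theorem 1] from first principles. The entire proof is Appendices A–C.
2. We show by examples that the printed statement needs two corrections, and we give the valid bounds for the stepsize recommended in [1].
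3. As by-products, we obtain short proofs of nonconvex and accelerated guarantees corresponding to [1, Theorems 2 and 3].

Neither the rates nor the potential $F(x)-F^*+D_H(x^*,x)$ are new; see [2], [3], [7]. Obtaining descent by comparing with the current point also appears in [3], [7]. Estimating a block step before averaging is familiar from stochastic block mirror descent [10, Eq. (2.16)], where strong convexity of the reference function leaves a squared-gradient error term. Here the decrease of $F$ takes the place of that term.

## II. Preliminaries

**Notation.** For any function $\psi$ differentiable at $y$, convex or not, let

$$D_\psi(u,y)=\psi(u)-\psi(y)-\langle\nabla\psi(y),u-y\rangle .$$

Adding an affine function to $\psi$ does not change $D_\psi$. Each reference function $h_i$ is strictly convex on a convex set $\mathcal C_i\subseteq\mathbf R^{N_i}$ and differentiable on its nonempty interior. We put $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$. The sets are there to accommodate entropy functions, and one may think of $\mathcal C$ as the whole space. The symmetry coefficients [5] are

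$$\theta_i=\inf_{a\ne b\in\operatorname{int}\mathcal C_i}\frac{D_{h_i}(a,b)}{D_{h_i}(b,a)}\in[0,1],\qquad \theta=\min_i\theta_i .$$

We write $\mathbb E_i$ for the average over one block index and $\mathbb E$ for the expectation over all indices.

**Problem Formulation.** We minimize $F$ over $\mathcal C$ under the following standing assumption.

**Assumption 1.**

- (i) $f$ is finite on $\mathcal C$ and continuously differentiable on $\operatorname{int}\mathcal C$.
- (ii) Each $r_i$ is proper, convex and lower semicontinuous.
- (iii) $F^*=\inf_{\mathcal C}F>-\infty$.

A point $x$ is *stationary* if $-\nabla f(x)\in\partial r(x)$. Our only tool is the classical first-order optimality condition, written as follows.

**Lemma 1.** *Let $\phi$ be proper and convex, and let $\psi:\mathcal C\to\mathbf R$ be differentiable at $y\in\operatorname{int}\mathcal C\cap\operatorname{dom}\phi$. If $y$ minimizes $\phi+\psi$ over $\mathcal C$, then*

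$$(\phi+\psi)(u)\ge(\phi+\psi)(y)+D_\psi(u,y),\qquad\forall u\in\mathcal C.\tag{2}$$

When $\psi$ is a Bregman distance, this is the three-point property of Chen and Teboulle [11]; see also [12].

## III. Randomized Bregman Coordinate Descent

Given stepsizes $\alpha_i>0$, define

$$m_i(u,x)=\langle\nabla_i f(x),u_i-x_i\rangle+r_i(u_i)-r_i(x_i),\tag{3}$$

$$T_i(x)=\operatorname*{argmin}_{u_i\in\mathcal C_i}\Big\{m_i(u,x)+\frac1{\alpha_i}D_{h_i}(u_i,x_i)\Big\}.\tag{4}$$

Let $x^{[i]}$ be $x$ with its $i$-th block replaced by $T_i(x)$.

> **Algorithm 1: RBCD [1].**
> Choose $x^0\in\operatorname{int}\mathcal C\cap\operatorname{dom}r$. For $k=0,1,\dots$, draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and set $x^{k+1}=(x^k)^{[i_k]}$.

As in [1], the method is taken to be well defined: the minimum in (4) is attained in $\operatorname{int}\mathcal C_i$. Throughout Section IV and its proofs, $x$ denotes a point of $\operatorname{int}\mathcal C\cap\operatorname{dom}r$.

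## IV. Convergence Analyses of RBCD

Fix constants $L_i>0$ and let $H(x)=\sum_iL_ih_i(x_i)$. From now on we assume blockwise relative smoothness.

**Assumption 2.** $D_f(y,x)\le D_H(y,x)$ whenever $x,y\in\operatorname{int}\mathcal C$ differ in one block only.

This is the gradient inequality expressing that $L_ih_i-f$ is convex in block $i$. It yields a deterministic estimate for one step.

**Lemma 2.** *Let $\alpha_i=1/L_i$. For every block $i$ and every $u\in\mathcal C$,*

$$F(x^{[i]})+D_H(u,x^{[i]})\le F(x)+D_H(u,x)+m_i(u,x).\tag{5}$$

### A. Convex and strongly convex case

**Assumption 3.** $F$ has a minimizer $x^*$ over $\mathcal C$, and there is $\mu\ge0$ such that $D_f(u,y)\ge\mu D_H(u,y)$ for all $u\in\mathcal C$ and $y\in\operatorname{int}\mathcal C$.

Every convex $f$ satisfies this inequality with $\mu=0$. Comparison with Assumption 2 shows that $\mu\le1$. We can now state the main theorem.

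**Theorem 1.** *Suppose Assumptions 1–3 hold, and run Algorithm 1 with $\alpha_i=1/L_i$. Put $V_0=F(x^0)-F^*+D_H(x^*,x^0)$. Then, for all $k\ge0$,*

$$\mathbb E[F(x^k)-F^*]\le\frac{n}{n+k}\,V_0,\tag{6}$$

$$\mathbb E[F(x^k)-F^*]\le\Big(1-\frac{(1+\theta)\mu}{n(1+\theta\mu)}\Big)^{k}V_0.\tag{7}$$

The proof of (7) in [1] uses $D_H(\cdot,x^*)$, and so presupposes that $H$ is differentiable at $x^*$. We also allow $x^*$ on the boundary of $\mathcal C$, with the convention that $\theta$ is then replaced by $0$ in (7). For the Burg and Shannon entropies, $\theta=0$ in any case.

**Remark 1.** Theorem 1 is [1, Theorem 1] with two corrections. Appendix E shows that both are necessary.

- (i) The first bound in [1] is printed with $F(x^*)-F(x^0)$ in place of $F(x^0)-F(x^*)$.
- (ii) The theorem in [1] names no stepsize, and the lemma before it prescribes $\alpha_i=(1+\theta_i)/(2L_i)$. The proof, however, identifies $T_i(x)$ with a block of the full update for $H$, which corresponds to $\alpha_i=1/L_i$. With the prescribed stepsize, both (6) and (7) can fail.

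The prescribed stepsize is still covered, at the cost of a factor of at most two in the parameters.

**Corollary 1.** *Let $\alpha_i=(1+\theta_i)/(2L_i)$ and $c=2/(1+\theta)$. Under Assumptions 1–3, (6) and (7) hold with $D_H(x^*,x^0)$ replaced by $cD_H(x^*,x^0)$ and $\mu$ replaced by $\mu/c$.*

Either stepsize therefore gives the complexity $\mathcal O(n\varepsilon^{-1})$, and linear convergence when $\mu>0$.

### B. Nonconvex case

We now drop Assumption 3. To measure optimality we put $T(x)=(T_1(x),\dots,T_n(x))$, which is the identity used in the proof of [1, Theorem 2].

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\alpha_i=(1+\theta_i)/(2L_i)$.*

- *(i) $F(x^{k+1})\le F(x^k)$ for all $k$.*
- *(ii) $\sum_{l\ge0}\mathbb E[D_H(T(x^l),x^l)]\le n(F(x^0)-F^*)$.*
- *(iii) $\min_{0\le l\le k}\mathbb E[D_H(T(x^l),x^l)]\le\frac n{k+1}(F(x^0)-F^*)$.*
- *(iv) Almost surely, all limit points of $\{x^k\}$ in $\operatorname{int}\mathcal C$ are stationary.*

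Part (iv) makes explicit two qualifications left unstated in [1]. An exceptional index sequence may never visit some block, and $H$ must be differentiable at the limit point for the argument to apply.

## V. Accelerated Randomized Bregman Coordinate Descent

Let $f$ be convex on $\mathcal C$, and let $r$ be the indicator function of a product $\mathcal X$ of closed convex sets $\mathcal X_i$. Fix $\gamma\ge1$ and numbers $\beta_k\in(0,1]$ with

$$\beta_0=1,\qquad\frac{1-\beta_{k+1}}{\beta_{k+1}^\gamma}\le\frac1{\beta_k^\gamma}.\tag{8}$$

The choice $\beta_k=\gamma/(k+\gamma)$ of [13] is admissible, because Bernoulli's inequality gives $(\beta_{k+1}/\beta_k)^\gamma=(1-\frac1{k+1+\gamma})^\gamma\ge1-\beta_{k+1}$.

> **Algorithm 2: ARBCD [1].**
> Choose $z^0=x^0\in\mathcal X\cap\operatorname{int}\mathcal C$. For $k=0,1,\dots$, draw $i_k$ as before and set
> 1. $y^k=(1-\beta_k)x^k+\beta_kz^k$;
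> 2. $z^{k+1}=\operatorname{argmin}_{u\in\mathcal X\cap\mathcal C}\{\langle\nabla_{i_k}f(y^k),u_{i_k}\rangle+(n\beta_k)^{\gamma-1}D_H(u,z^k)\}$;
> 3. $x^{k+1}=y^k+n\beta_k(z^{k+1}-z^k)$.

Again the method is taken to be well defined, with all iterates in $\operatorname{int}\mathcal C$.

## VI. Convergence Analysis of ARBCD

We keep the generalized translation invariance hypothesis of [1].

**Assumption 4.** $D_{h_i}(a+t(b-b'),a)\le|t|^\gamma D_{h_i}(b,b')$ for all $i$ and $t\in\mathbf R$, whenever both sides are defined.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, and let $u\in\mathcal X\cap\mathcal C$. If $u$ minimizes $f$ over this set, or if (8) holds with equality, then*

$$\mathbb E[f(x^{k+1})-f(u)]\le(n\beta_k)^\gamma D_H(u,x^0),\qquad\forall k\ge0.\tag{9}$$

With $\beta_k=\gamma/(k+\gamma)$ and $u$ a minimizer, this is the $\mathcal O(n\varepsilon^{-1/\gamma})$ bound of [1, Theorem 3], with the same constant. For that schedule, [1] also asserts (9) for nonoptimal $u$. We do not prove this additional case. The argument in [1] multiplies (8) by a gap that may be negative, so it does not establish it either.

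## VII. Conclusion

Both rates of RBCD follow from the optimality condition (2). At a block update it gives the one-step estimate (5), which contains the descent property and the decrease of the potential. At a minimizer it gives the growth bound that turns this decrease into a contraction. The nonconvex and accelerated analyses reuse the same one-step computation.

## Appendix

### A. Proof of Lemma 1

For $t\in(0,1]$, the minimality of $y$ and the convexity of $\phi$ give

$$0\le t\,[\phi(u)-\phi(y)]+\psi(y+t(u-y))-\psi(y).$$

Dividing by $t$ and letting $t\downarrow0$ yields $0\le\phi(u)-\phi(y)+\langle\nabla\psi(y),u-y\rangle$, which is (2). ∎

### B. Proof of Lemma 2

The point $y=x^{[i]}$ minimizes $m_i(\cdot,x)+D_H(\cdot,x)$ over all of $\mathcal C$. In block $i$ this is (4), and any other block $j$ contributes only $L_jD_{h_j}(\cdot,x_j)$, which is least at $x_j$. Apply Lemma 1 with $\psi=D_H(\cdot,x)$, for which $D_\psi=D_H$, and then Assumption 2:

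$$\begin{aligned}m_i(u,x)+D_H(u,x)-D_H(u,y)&\ge m_i(y,x)+D_H(y,x)\\&\ge m_i(y,x)+D_f(y,x)=F(y)-F(x).\qquad∎\end{aligned}$$

### C. Proof of Theorem 1

Write $\Delta(x)=F(x)-F^*$, $d(x)=D_H(x^*,x)$ and $V=\Delta+d$. By (3), $\sum_im_i(x^*,x)=-\Delta(x)-D_f(x^*,x)$. Averaging (5) with $u=x^*$ and using Assumption 3 therefore gives

$$\mathbb E_iV(x^{[i]})\le V(x)-\frac1n\big(\Delta(x)+\mu d(x)\big).\tag{10}$$

Taking $u=x$ in (5) shows that $\Delta(x^k)$ never increases. Summing (10) along the iterates, we get

$$\mathbb E\Delta(x^k)\le\mathbb EV(x^k)\le V_0-\frac kn\,\mathbb E\Delta(x^k),$$

which is (6).

Next, Lemma 1 with $(\phi,\psi,y)=(r,f,x^*)$ gives

$$\Delta(x)\ge D_f(x,x^*)\ge\mu D_H(x,x^*)\ge\theta\mu\,d(x).$$

Thus $d\le V/(1+\theta\mu)$. (For a boundary minimizer we have $\theta=0$, and this bound is trivial.) Since $\mu\le1$,

$$\Delta+\mu d=V-(1-\mu)d\ge\frac{(1+\theta)\mu}{1+\theta\mu}\,V.$$

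Inserting this in (10), iterating, and using $\Delta\le V$ proves (7). ∎

### D. Proof of Corollary 1

Let $K(x)=\sum_ih_i(x_i)/\alpha_i$. Since $L_i\le1/\alpha_i\le cL_i$, we have $D_H\le D_K\le cD_H$. Hence Assumptions 2 and 3 hold with $(1/\alpha_i,K,\mu/c)$ in place of $(L_i,H,\mu)$. Apply Theorem 1 to these data. ∎

### E. Proof of Remark 1

All examples have one scalar block, $L_1=1$ and $x^*=0$.

(i) Take $f=h_1=x^2/2$, $r=0$ and $x^0\ne0$. At $k=0$ the printed bound reads $(x^0)^2/2\le0$, which is false.

(ii) Take $h_1(x)=e^x$ on $\mathbf R$. Then $D_{h_1}(t,0)/D_{h_1}(0,t)\to0$ as $t\to\infty$, so $\theta=0$ and the prescribed stepsize is $1/2$.

For $f(x)=e^x-x$ and $r=0$ we have $\mu=1$, so (7) would force $x^1=0$. But $e^{x^1}=(e^{x^0}+1)/2$, which differs from $1$ if $x^0\ne0$.

For $f(x)=2x$, with $r$ the indicator function of $[0,\infty)$ and $x^0=\ln10$, we have $x^k=\ln(10-k)$ for $k\le9$. At $k=5$ the left side of (6) is $2\ln5>3.2$, while the right side is $(12\ln10-9)/6<3.11$. ∎

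### F. Proof of Theorem 2

Let $K$ be as in Appendix D, so that $y=x^{[i]}$ minimizes $m_i(\cdot,x)+D_K(\cdot,x)$. Use Lemma 1 with $u=x$, then $(1+\theta_i)/\alpha_i=2L_i$, and then Assumption 2:

$$\begin{aligned}0&\ge m_i(y,x)+D_K(y,x)+D_K(x,y)\\&\ge m_i(y,x)+2D_H(y,x)\ge F(y)-F(x)+D_H(y,x).\end{aligned}$$

Hence $g_i(x):=F(x)-F(x^{[i]})\ge L_iD_{h_i}(T_i(x),x_i)\ge0$, which proves (i). Telescoping gives

$$\sum_{l\ge0}\sum_{i=1}^n\mathbb E\,g_i(x^l)\le n(F(x^0)-F^*).$$

This proves (ii) and (iii). It also shows that, almost surely, $g_i(x^l)\to0$ for every $i$.

Fix such a realization and a limit point $\bar x\in\operatorname{int}\mathcal C$. By (i) and lower semicontinuity, $r(\bar x)<\infty$. Lemma 2, applied with $K$ in place of $H$, gives

$$m_i(u,x^l)+D_K(u,x^l)\ge-g_i(x^l),\qquad\forall u\in\mathcal C.$$

Pass to the limit along a subsequence converging to $\bar x$. The function $r_i$ is lower semicontinuous, and $\nabla f$, $K$ and $\nabla K$ are continuous at $\bar x$ (the last because $K$ is convex and differentiable). We obtain $m_i(u,\bar x)+D_K(u,\bar x)\ge0$, with equality at $u=\bar x$. Lemma 1 now gives $m_i(\cdot,\bar x)\ge0$ on $\mathcal C$, which is a neighborhood of $\bar x$. By convexity, $-\nabla_if(\bar x)\in\partial r_i(\bar x_i)$ for every $i$, which proves (iv). ∎

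### G. Proof of Theorem 3

We use the usual potential for such schemes [1], [12]–[14]. Drop the index $k$, mark the next iterates by $+$, and put $\tau=n\beta$ and $\ell_i(u)=\tau\langle\nabla_if(y),u_i-z_i\rangle$.

The point $z^+$ minimizes $\ell_i+\tau^\gamma D_H(\cdot,z)$ over $\mathcal X\cap\mathcal C$, and $x^+-y=\tau(z^+-z)$ is supported on block $i$. Lemma 1 with $\phi=\ell_i+r$, followed by Assumptions 4 and 2, gives

$$\begin{aligned}\ell_i(u)+\tau^\gamma[D_H(u,z)-D_H(u,z^+)]&\ge\ell_i(z^+)+\tau^\gamma D_H(z^+,z)\\&\ge\ell_i(z^+)+D_f(x^+,y)=f(x^+)-f(y).\end{aligned}$$

Since $y+\beta(u-z)=(1-\beta)x+\beta u$, convexity gives

$$f(y)+\mathbb E_i\ell_i(u)=f(y)+\langle\nabla f(y),\beta(u-z)\rangle\le(1-\beta)f(x)+\beta f(u).$$

With $e_k=\mathbb Ef(x^k)-f(u)$ and $d_k=\mathbb ED_H(u,z^k)$, the two displays combine to

$$\frac{e_{k+1}}{\beta_k^\gamma}+n^\gamma d_{k+1}\le\frac{1-\beta_k}{\beta_k^\gamma}\,e_k+n^\gamma d_k .$$

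For $k=0$ the right side is $n^\gamma d_0$. By (8), the recursion telescopes to (9) if (8) is an equality, or if every $e_k$ is nonnegative.

It remains to check that $e_k\ge0$ when $u$ is a minimizer. This needs an argument because $x^k$ may leave $\mathcal X$. Let $w_i$ be the $i$-th block of $z^+$ when index $i$ is drawn. Then $w\in\mathcal X\cap\mathcal C$ and

$$\mathbb E_ix^+=y+\beta(w-z)=(1-\beta)x+\beta w.$$

By induction, $\mathbb Ex^k\in\mathcal X\cap\mathcal C$. Jensen's inequality gives $\mathbb Ef(x^k)\ge f(\mathbb Ex^k)\ge f(u)$. ∎
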